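\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\condE}[2]{\mathbb{E}\left[#1 \,\middle|\, #2\right]}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\newcommand{\metats}{\texttt{MetaTS}\xspace}

\title{A Short Analysis of Meta-Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Meta-Thompson sampling (\metats) learns an unknown prior while it solves a sequence of bandit tasks. We give a short and self-contained proof of its Bayes regret bound in Gaussian bandits, a result of \citet{kveton21meta}. The proof rests on one observation: an error of $\eps$ in the prior mean moves each posterior sample by at most $\eps$, and so adds at most $2 \eps$ to the regret bound of a round. Therefore, we never compare \metats to an agent that knows the prior. The bound also improves. In $m$ tasks with $n$ rounds and $K$ arms, the cost of learning the prior drops from $\tilde{O}(K n^2 \sqrt{m})$ to $\tilde{O}(n \sqrt{m})$.
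\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{stochastic bandit}, an agent repeatedly chooses among \emph{arms} with unknown mean rewards and learns about them from noisy feedback. \emph{Thompson sampling (TS)} \citep{thompson33likelihood} draws the mean rewards from their posterior and pulls the best arm in the draw. To do this, it needs a prior. \citet{kveton21meta} introduced \metats, which learns the prior from earlier bandit tasks, and proved that the cost of this learning is sublinear in the number of tasks.

The obstacle in analyzing \metats is that its prior is always slightly wrong. \citet{kveton21meta} get around it by introducing a second agent, which runs TS with the correct prior. They bound the regret of that agent, and then bound the chance that the two agents ever act differently. This requires a coupling of two trajectories, total variation estimates for their posteriors, and a truncation of the mean rewards.

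This paper has two contributions. First, we show that the second agent is unnecessary. We follow only the trajectory of \metats, and write each of its samples as a draw from the correct posterior plus a small shift. As a result, the wrong prior is handled in one line, inequality \eqref{eq:shift}. The only concentration result that we need is a bound on the maximum of Gaussians, which we also prove. Second, our argument gives a stronger theorem, for the same algorithm, under the same assumptions, and with the same failure probability. Its leading constant is smaller, and its cost of learning the prior is lower by a factor of at least $K n$.

\section{Setting}
\label{sec:setting}

We write $[n]$ for $\{1, \dots, n\}$ and $v(i)$ for entry $i$ of vector $v$. The notation $\tilde{O}$ hides polylogarithmic factors and treats the variances below as constants.

The model is the Gaussian one of \citet{kveton21meta}. It has $K$ arms, $m$ \emph{tasks} with $n$ rounds each, and known widths $\sigma_q, \sigma_0, \sigma > 0$. A vector $\mu_*$ is drawn once from the \emph{meta-prior} $Q = \cN(\mathbf{0}, \sigma_q^2 I_K)$ and defines the \emph{instance prior} $P_* = \cN(\mu_*, \sigma_0^2 I_K)$. Each task $s \in [m]$ has its own mean rewards $\theta_{s, *}$, which are a fresh draw from $P_*$. In round $t$ of that task, the agent pulls arm $A_{s, t} \in [K]$ and sees $\theta_{s, *}(A_{s, t})$ plus independent $\cN(0, \sigma^2)$ noise. Both $\mu_*$ and $\theta_{s, *}$ are hidden. The pulled arms and observed rewards in the first $s$ tasks form the \emph{history} $H_{1 : s}$. The \emph{Bayes regret} is
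\begin{align*}
  R(m, n; P_*)
  = \condE{\sum_{s = 1}^m \sum_{t = 1}^n \Delta_{s, t}}{\mu_*}\,, \quad
  \Delta_{s, t}
  = \max_{i \in [K]} \theta_{s, *}(i) - \theta_{s, *}(A_{s, t})\,.
\end{align*}
We use two abbreviations throughout,
\begin{align*}
  \lambda
  = \sigma^2 \sigma_0^{-2}\,, \quad
  D
  = \sqrt{K} \left(\sqrt{n + \lambda K} - \sqrt{\lambda K}\right)\,.
\end{align*}

\section{Meta-Thompson Sampling}
\label{sec:algorithm}

We study \metats in the exact form analyzed by \citet{kveton21meta}. The \emph{meta-posterior} $Q_s$ is the distribution of $\mu_*$ given $H_{1 : s - 1}$. In task $s$, the algorithm draws $\tilde{\mu}_s \sim Q_s$, runs TS with prior $\cN(\tilde{\mu}_s, \sigma_0^2 I_K)$ for $n - K$ rounds, and then pulls every arm once. We call these last $K$ rounds \emph{forced}. The algorithm presumes that $n \geq K$, and has no regret when $K = 1$. So we take $2 \leq K \leq n$.

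We need only the shape and variance of $Q_s$, and recall their standard derivation. The agent's choices depend on the hidden variables only through past observations, and thus their probabilities cancel in Bayes' rule. Suppose that arm $i$ is pulled $T$ times in task $s$ and that its average reward is $\bar{Y}$. The likelihood of these rewards is proportional to the density $\cN(\bar{Y}; \theta_{s, *}(i), \sigma^2 / T)$. Integrating out $\theta_{s, *}(i)$ turns it into $\cN(\bar{Y}; \mu_*(i), \sigma_0^2 + \sigma^2 / T)$. By induction, $Q_s$ is Gaussian with independent entries, and task $s$ raises the precision of entry $i$ by $(\sigma_0^2 + \sigma^2 / T)^{-1}$. The forced rounds ensure that $T \geq 1$. Hence the variance of entry $i$ under $Q_s$ satisfies
\begin{align}
  \hat{\sigma}_s^2(i)
  \leq \frac{\sigma_0^2 + \sigma^2}{s - 1}
  \quad \text{for all } s \geq 2\,.
  \label{eq:meta variance}
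\end{align}

\section{Analysis}
\label{sec:analysis}

Section~\ref{sec:regret bound} derives the regret bound from two lemmas, Section~\ref{sec:discussion} compares the argument to the original one, and Section~\ref{sec:key lemmas} states the lemmas.

\subsection{Regret Bound}
\label{sec:regret bound}

The main theorem of \citet{kveton21meta} says that, with probability at least $1 - (2 m + 1) \delta$,
\begin{align}
  R(m, n; P_*)
  \leq c_1 D m + c_2(\delta) c_3(\delta) K n^2 \sqrt{m} + \tilde{O}(K m + n)\,,
  \label{eq:original}
\end{align}
where $c_1 = 4 \sqrt{2 \sigma^2 \log n}$ and
\begin{align*}
  c_2(\delta)
  = 2 \left(\sqrt{2 \sigma_q^2 \log(2 K / \delta)} + \sqrt{2 \sigma_0^2 \log n}\right)\,, \quad
  c_3(\delta)
  = 8 \sqrt{\frac{(\sigma_0^2 + \sigma^2) \log(4 K / \delta)}{\pi \sigma_0^2}}\,.
\end{align*}
We prove it in the following sharper form.

\begin{theorem}
\label{thm:regret}
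For any $\delta \in (0, 1)$, with probability at least $1 - (2 m + 1) \delta$, \metats satisfies
\begin{align*}
  R(m, n; P_*)
  \leq B m + C \sqrt{2 \log(2 K / \delta)}\,,
\end{align*}
where
\begin{align*}
  B
  & = (2 \sigma D + \sigma_0 K) \sqrt{2 \log(2 K n)}\,, \\
  C
  & = 4 n \sqrt{2 (\sigma_0^2 + \sigma^2) m} + 2 (\sigma_0 + \sigma_q) (K m + n)\,.
\end{align*}
In particular, \eqref{eq:original} holds, even with $K n^2$ replaced by $n$.
\end{theorem}
\begin{proof}
Given $H_{1 : s - 1}$, the vectors $\tilde{\mu}_s$ and $\mu_*$ are independent draws from $Q_s$. Together with the definition of the model, this shows that each of the $(2 m + 1) K$ variables
\begin{align*}
  \frac{\mu_*(i)}{\sigma_q}\,, \quad
  \frac{\theta_{s, *}(i) - \mu_*(i)}{\sigma_0}\,, \quad
  \frac{\tilde{\mu}_s(i) - \mu_*(i)}{\sqrt{2} \, \hat{\sigma}_s(i)}\,, \qquad
  i \in [K]\,, \ s \in [m]\,,
\end{align*}
is distributed as $\cN(0, 1)$. Let $M$ be the largest of their absolute values.

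Let $R_1$ be the sum of $\Delta_{s, t}$ over the rounds that are forced or belong to task $1$. There are at most $K m + n$ such rounds and $\maxnorm{\theta_{s, *}} \leq (\sigma_0 + \sigma_q) M$. Therefore,
\begin{align*}
  R_1
  \leq 2 (\sigma_0 + \sigma_q) (K m + n) M\,.
\end{align*}
Now take any task $s \geq 2$. Given $\mu_*$ and $\tilde{\mu}_s$, the instance $\theta_{s, *}$ is drawn from $\cN(\mu_*, \sigma_0^2 I_K)$ and the agent runs TS with prior $\cN(\tilde{\mu}_s, \sigma_0^2 I_K)$. So Lemma~\ref{lem:task} and \eqref{eq:meta variance} yield
\begin{align*}
  R_s
  := \condE{\sum_{t = 1}^{n - K} \Delta_{s, t}}{\mu_*, \tilde{\mu}_s}
  \leq B + 2 n \maxnorm{\tilde{\mu}_s - \mu_*}
  \leq B + 2 n \sqrt{\frac{2 (\sigma_0^2 + \sigma^2)}{s - 1}} \, M\,.
\end{align*}
Since $\sum_{s = 2}^m (s - 1)^{- 1 / 2} \leq 2 \sqrt{m}$, these bounds add up to
\begin{align}
  \sum_{s = 1}^m R_s
  \leq B m + C M\,.
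  \label{eq:pathwise}
\end{align}
Taking expectations given $\mu_*$, we get $R(m, n; P_*) \leq B m + C \, \condE{M}{\mu_*}$. By Lemma~\ref{lem:maximum} with $N = (2 m + 1) K$, the probability that $\condE{M}{\mu_*}$ exceeds $\sqrt{2 \log(2 K / \delta)}$ is at most $(2 m + 1) \delta$. This proves the first claim.

For the second claim, we compare terms. The coefficient of $D m$ is $2 \sigma \sqrt{2 \log(2 K n)} \leq c_1$, because $2 K n \leq n^4$. The coefficient of $n \sqrt{m}$ is $8 \sqrt{(\sigma_0^2 + \sigma^2) \log(2 K / \delta)} \leq c_2(\delta) c_3(\delta)$, because $c_2(\delta)^2 \geq 8 \sigma_0^2 \log 2 \geq \pi \sigma_0^2$. The other terms are $\tilde{O}(K m + n)$.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

The original proof has three key lemmas: a confidence interval analysis of TS with the correct prior, a comparison of two TS agents, and concentration of the meta-posterior. Lemma~\ref{lem:task} replaces the first two, and its proof is shorter than that of either. The variable $M$ replaces the third, as well as the separate tail bounds on $\mu_*$ and $\theta_{s, *}$. The coupling of trajectories, total variation estimates, truncation, and Gaussian tail integrals all disappear.

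The saving is possible because \eqref{eq:original} compares \metats to an \emph{upper bound} on the regret of TS with prior $P_*$. The original proof passes through the difference between the actual rewards of two agents, which is harder to control and is the source of the factor $n^2$. We make no claim about that difference, and the theorem does not need one.

Finally, we comment on the probability in Theorem~\ref{thm:regret}. By definition, $R(m, n; P_*)$ is random only through $\mu_*$. \citet{kveton21meta} take their probability also over the instances and meta-posteriors, since their proof does not average over the sampled priors, or over the instances in task $1$ and the forced rounds. Our proof covers this reading too. The quantity to bound is then the left-hand side of \eqref{eq:pathwise}, and Lemma~\ref{lem:maximum} applied to $M$ itself gives the same bound with the same probability.

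\subsection{Key Lemmas}
\label{sec:key lemmas}

Both lemmas are proved in Appendix~\ref{sec:proofs}. The first one treats a single task in which TS has the wrong prior mean.

\begin{lemma}
\label{lem:task}
Fix $\mu, \tilde{\mu} \in \mathbb{R}^K$ and let the mean rewards be $\theta_* \sim \cN(\mu, \sigma_0^2 I_K)$. Suppose that TS with prior $\cN(\tilde{\mu}, \sigma_0^2 I_K)$ pulls arms $A_1, \dots, A_{n'}$, where $n' \leq n$. Then, for $B$ in Theorem~\ref{thm:regret},
\begin{align*}
  \E{\sum_{t = 1}^{n'} \left(\max_{i \in [K]} \theta_*(i) - \theta_*(A_t)\right)}
  \leq B + 2 n \maxnorm{\tilde{\mu} - \mu}\,.
\end{align*}
\end{lemma}

The price of the wrong prior is linear in the horizon, and depends on neither $K$ nor the magnitude of $\mu$.

The second lemma is the usual Gaussian maximal inequality, stated so that it permits conditioning.

\begin{lemma}
\label{lem:maximum}
Let $M = \max_{j \in [N]} |G_j|$, where $G_1, \dots, G_N \sim \cN(0, 1)$ may be arbitrarily dependent. Then for any $x > 0$ and any $\sigma$-algebra $\cF$,
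\begin{align*}
  \E{M}
  \leq \sqrt{2 \log(2 N)}\,, \quad
  \prob{\condE{M}{\cF} > x}
  \leq 2 N e^{- x^2 / 2}\,.
\end{align*}
\end{lemma}

We use the expectation bound within a task and the tail bound across the tasks.

\section{Related Work}
\label{sec:related work}

Our starting point is \citet{kveton21meta}. The model, the algorithm, and the bound \eqref{eq:original} are theirs. We also keep several of their steps: the variance bound \eqref{eq:meta variance}, the fact that $\tilde{\mu}_s$ and $\mu_*$ have the same conditional distribution, the crude bound on task $1$ and the forced rounds, and the prior-dependent sum of posterior widths, which refines a calculation of \citet{russo14learning}.

Replacing the optimal value with that of a posterior sample is a standard device \citep{osband13more}. \citet{takeno24posterior} use it to write the regret of a round as a posterior width times a standardized sample, and \citet{zhu26prior} use it in linear bandits. Both assume a correct prior. In that case, our inequality \eqref{eq:round} reduces to the first step of \citet{takeno24posterior}. What we add is that this step tolerates a shift of the sample, and that this is enough to analyze \metats. Lemma~\ref{lem:maximum} is proved by the textbook exponential moment argument \citep[Section 2.5]{boucheron13concentration}.

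Several works study TS with a misspecified prior. \citet{russo14learning} bound its regret through the density ratio of the two priors. \citet{simchowitz21bayesian} sharpen and generalize the comparison of two agents. Their bound is $\tilde{O}(n^2)$ times the total variation distance of the priors, and is tight for worst-case priors. \citet{li24modified} carry the three lemmas of \citet{kveton21meta} over to linear bandits, and improve the dependence on $n$ under an eigenvalue growth assumption. \citet{bastani19meta} and \citet{peleg22metalearning} exploit, as we do, that a Gaussian posterior mean is affine in the prior mean. They use it to align the posteriors of two agents and then change the measure. \citet{cai24active} show that the cost of a general misspecified model is at most linear in the horizon when the rewards are bounded. So a linear dependence on $n$ is not new in itself. Lemma~\ref{lem:task} obtains it directly for unbounded Gaussian rewards. Finally, \citet{basu21noregrets} reduce the cost of learning the prior to $\tilde{O}(\sqrt{m n})$. Their result is for a different algorithm, which marginalizes out $\mu_*$, and for the regret averaged over $\mu_*$.

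\section{Conclusions}
\label{sec:conclusions}

The regret bound of \metats follows from treating a wrong prior mean as a bounded shift of the posterior sample. This view shortens the proof and removes a factor of $K n$ from the cost of learning the prior. Two limitations of the original result remain. First, we rely on the forced rounds to obtain \eqref{eq:meta variance}. Second, the prior is Gaussian with a known covariance, which is what makes the correct and misspecified posteriors translates of each other.

\appendix

\section{Regret Bound Lemmas}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:task}]
Let $\eps = \maxnorm{\tilde{\mu} - \mu}$. Let $\cH_t$ be the history before round $t$, in which arm $i$ has $N_t(i)$ pulls with total reward $S_t(i)$. The probabilities of the agent's choices again cancel in Bayes' rule. So, given $\cH_t$, the entries of $\theta_*$ are independent Gaussians with means and standard deviations
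\begin{align*}
  \hat{\theta}_t(i)
  = \frac{\lambda \mu(i) + S_t(i)}{\lambda + N_t(i)}\,, \quad
  w_t(i)
  = \frac{\sigma}{\sqrt{\lambda + N_t(i)}}\,.
\end{align*}
The agent uses the same formulas with $\tilde{\mu}$ in place of $\mu$. Therefore, its sample can be written as $\theta_t + u_t$, where
\begin{align*}
  \theta_t(i)
  = \hat{\theta}_t(i) + w_t(i) Z_t(i)\,, \quad
  u_t(i)
  = \frac{\lambda (\tilde{\mu}(i) - \mu(i))}{\lambda + N_t(i)}
  \in [- \eps, \eps]\,,
\end{align*}
and $Z_t \sim \cN(\mathbf{0}, I_K)$ is independent of $(\theta_*, \cH_t)$. Since $A_t$ maximizes $\theta_t + u_t$,
\begin{align}
  \max_i \theta_t(i)
  \leq \theta_t(A_t) + u_t(A_t) + \eps
  \leq \theta_t(A_t) + 2 \eps\,.
  \label{eq:shift}
\end{align}
Given $\cH_t$, the vectors $\theta_t$ and $\theta_*$ have the same distribution, and $A_t$ is independent of $\theta_*$. These two facts, followed by \eqref{eq:shift}, give
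\begin{align}
  \E{\max_i \theta_*(i) - \theta_*(A_t)}
  = \E{\max_i \theta_t(i) - \hat{\theta}_t(A_t)}
  \leq \E{w_t(A_t) Z_t(A_t)} + 2 \eps\,.
  \label{eq:round}
\end{align}

It remains to sum over the rounds. Let $T_i$ be the total number of pulls of arm $i$. The first pull has width $\sigma / \sqrt{\lambda} = \sigma_0$, and the widths of the other pulls sum to at most $\int_0^{T_i} \sigma (\lambda + x)^{- 1 / 2} \, \mathrm{d} x$. Since the square root is concave and $\sum_i T_i \leq n$, every run satisfies
\begin{align*}
  \sum_{t = 1}^{n'} w_t(A_t)
  \leq \sigma_0 K + 2 \sigma \sum_{i = 1}^K \left(\sqrt{\lambda + T_i} - \sqrt{\lambda}\right)
  \leq \sigma_0 K + 2 \sigma D\,.
\end{align*}
Thus the sum of \eqref{eq:round} over $t \in [n']$ is at most $(\sigma_0 K + 2 \sigma D) \, \E{\max_{t \in [n]} \maxnorm{Z_t}} + 2 n \eps$. By Lemma~\ref{lem:maximum} with $N = K n$, this is at most $B + 2 n \eps$.
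\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximum}]
For any $x > 0$, two applications of Jensen's inequality give
\begin{align*}
  e^{x \E{M}}
  \leq \E{e^{x \condE{M}{\cF}}}
  \leq \E{e^{x M}}
  \leq \sum_{j = 1}^N \E{e^{x G_j} + e^{- x G_j}}
  = 2 N e^{x^2 / 2}\,.
\end{align*}
At $x = \sqrt{2 \log(2 N)}$, the right-hand side equals $e^{x^2}$, and the first claim follows. The second claim is Markov's inequality for $e^{x \condE{M}{\cF}}$ at level $e^{x^2}$.
\end{proof}

\end{document}
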